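\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Cylindrical Approximation of Functional Differential Equations:\\ Convergence Guarantees by the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the convergence theorems of Miyagawa and Yokota for the cylindrical approximation of functional differential equations (FDEs).
Their main theorem, the convergence of approximated solutions, was obtained from consistency, stability, and the Trotter--Kato theorem.
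We observe that their approximated derivative is the exact derivative of the approximated functional.
For the equations they solve, the approximated solution is therefore an exact solution of the original FDE with projected initial data, and convergence follows from the continuity of the data.
The argument applies to every fixed coefficient vector and gives a convergence rate.
For general equations of inner-product form with a stable approximation, the same observation gives a one-paragraph proof.
Finally, we show that convergence for the Burgers--Hopf equation can fail in an arbitrary orthonormal basis, and we determine the bases for which it holds.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A functional differential equation (FDE) is an equation for a functional $F(\theta,t)$ of a function $\theta$ that involves the functional derivative $\delta F/\delta\theta$.
The Hopf equation of turbulence is the standard example.
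To solve an FDE numerically, one can keep the first $m$ coefficients of $\theta$ in an orthonormal basis and solve a partial differential equation (PDE) in these coefficients.
This is the \textit{cylindrical approximation}.

Miyagawa and Yokota \cite{MY} solve the resulting PDEs with physics-informed neural networks and justify the approximation by two theorems.
The approximated derivatives converge \cite[Thm.~3.1]{MY}, and the approximated solutions converge when derivatives enter the FDE only through an inner product $(v,\delta F/\delta\theta)$ \cite[Thm.~3.2]{MY}.

The proof of the second theorem has several layers.
A characterization of compact sets and an approximation theorem from \cite{VD} yield a lemma on inner products.
The lemma supplies the hypothesis of a consistency theorem from \cite{VD}.
Stability is then checked separately for each of two equations, and the Trotter--Kato theorem gives the conclusion.

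We replace these layers with the chain rule.
If $P_m$ is the projection onto the first $m$ basis functions, then the approximated derivative of \cite{MY} is the derivative of $F\circ P_m$.
Substituting it into the FDE therefore leaves the derivative term as it was, and the error lies entirely in the data.

The paper makes three contributions.
(1) We prove both theorems without citing any approximation theorem.
(2) For every fixed $v$, and for both equations solved in \cite{MY}, we obtain an exact formula for the approximated solution and an error rate, with no consistency or stability analysis.
(3) We identify the bases in which the approximation of the Burgers--Hopf equation converges.
The complete proofs of the two theorems occupy App.~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}
The closest works are \cite{MY} and the paper of Venturi and Dektor \cite{VD}, which introduced the Trotter--Kato approach to FDEs \cite[Thm.~7.1]{VD}.
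Explicit solutions of the two model equations already appear in \cite[App.~E]{MY}, where the convergence proof uses them to verify stability.
Uniform convergence of $F\circ P_m$ on compact sets goes back to Prenter \cite{Prenter}.
Approximation of derivatives on compact sets is treated in \cite{VD} and, more recently and in greater generality, by Cohen, de Feo, Hebner, and Sirignano \cite{CDHS} and de Feo \cite{deFeo}.
We claim no novelty for the uniformity in Thm.~\ref{thm:der-informal}.

Our tools are classical.
Part (a) of Thm.~\ref{thm:sol-informal} uses the method of characteristics.
Regarding a function of finitely many coordinates as a function on the whole space is routine in the theory of Kolmogorov equations \cite{DZ}.
Part (b) uses the error equation, as in the sufficiency half of the Lax--Richtmyer theorem \cite{LR}.
The complement in App.~\ref{app:bhe} uses the Ritz projection \cite{Thomee}, and its density criterion is familiar from the convergence theory of quadratic forms \cite{Simon}.

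\section{Proposed Approach}
\label{sec:approach}
\subsection{Step 1: The Approximated Derivative Is a Derivative}
Let $H$ be a real separable Hilbert space with inner product $(\cdot,\cdot)$ and orthonormal basis $\{\phi_k\}_{k\ge0}$.
Let $P_m$ be the orthogonal projection onto $H_m:=\mathrm{span}\{\phi_0,\dots,\phi_{m-1}\}$, and put $Q_m:=I-P_m$.
We write $\nabla F(\theta)\in H$ for the functional derivative, i.e., the vector representing the Fr\'echet derivative.
In \cite[Eq.~(2)]{MY} it is approximated by $P_m\nabla F(P_m\theta)$.
Since $P_m$ is self-adjoint, the chain rule gives
\begin{equation}\label{eq:chain}
    P_m\nabla F(P_m\theta)=\nabla(F\circ P_m)(\theta).
\end{equation}

\begin{theorem}[Convergence of derivatives (informal)]\label{thm:der-informal}
In any orthonormal basis, the vector in Eq.~\eqref{eq:chain} tends to $\nabla F(\theta)$, uniformly on compact sets.
\end{theorem}
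See App.~\ref{app:der} for the precise statement and its proof.

\subsection{Step 2: The Approximated Solution Is a Solution}
A linear evolution equation in which the derivative occurs only through an inner product has the form
\begin{equation}\label{eq:fde}
    \partial_tF=\cL F:=(v(\theta),\nabla F)+\cZ F,\qquad F(\cdot,0)=F_0,\qquad 0\le t\le T,
\end{equation}
where $\cZ$ collects the terms without derivatives.
The vector $v$ may be fixed, as in the wording of \cite[Thm.~3.2]{MY}, or may depend on $\theta$.
The \textit{approximated equation} is the PDE on $H_m\cong\R^m$ given by
\begin{equation}\label{eq:pde}
    \partial_tf_m=\cL_mf_m,\qquad f_m(\cdot,0)=F_0|_{H_m},\qquad\text{where }\ \cL_mg:=\cL(g\circ P_m)|_{H_m}.
\end{equation}
The \textit{approximated solution} is $F_m(\theta,t):=f_m(P_m\theta,t)$.\footnote{In \cite{MY} the approximated solution is denoted by $F([P_m\theta],t)$. In general $F_m(\theta,t)\neq F(P_m\theta,t)$. Both converge to $F(\theta,t)$; for the latter, see Eq.~\eqref{eq:data}.}

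Substituting Eq.~\eqref{eq:chain} for $\nabla F$ in the inner product produces an expression in $P_m\theta$ alone, for every $F$, exactly when
\begin{equation}\label{eq:closed}
    P_mv(\theta)=P_mv(P_m\theta).
\end{equation}
This \textit{closure condition} is automatic for fixed $v$.
It is also implicit in the residual formulas of \cite[App.~E]{MY}, which leave $v$ untruncated.

\begin{theorem}[Convergence of solutions (informal)]\label{thm:sol-informal}
Let $K\subset H$ be compact. Then $F_m\to F$ uniformly on $K\times[0,T]$ in each of the following cases.
\begin{enumerate}
    \item[(a)] The operator $\cZ$ is a multiplication operator, and $v$ is a fixed vector or, more generally, satisfies Eq.~\eqref{eq:closed} and has a flow $X_t$.
    \item[(b)] The approximation is stable, and $v$ is bounded on the sets where stability is measured.
\end{enumerate}
\end{theorem}
See App.~\ref{app:sol} for the precise statement and its proof.
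The theorem in \cite{MY} is stated only informally.
Its proof treats two equations completely and, for any other equation, requires stability as an input.
Part (a) contains those two equations, and part (b) is the general statement.
The hypotheses are compared in App.~\ref{app:background}.

When $\cZ=0$ in part (a), the proof shows that $F_m$ solves the FDE in Eq.~\eqref{eq:fde} with initial condition $F_0\circ P_m$, and that
\begin{equation}\label{eq:exact}
    F(\theta,t)=F_0(X_t\theta),\qquad F_m(\theta,t)=F_0(P_mX_t\theta).
\end{equation}
If $F_0$ is $\Lambda$-Lipschitz on a ball about $0$ containing $X_t\theta$, the error is thus at most $\Lambda\|Q_mX_t\theta\|$.
In both applications below, differentiation shows that Eq.~\eqref{eq:exact} does give solutions for every $F_0\in C^1(H)$.

\subsubsection{Application 1: Functional Transport Equation}
Here $H=L^2(-1,1)$, $\cZ=0$, and $v=-u$ for a given $u\in H$.
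The flow is $X_t\theta=\theta-tu$.
Part (a) applies in every orthonormal basis, and
\[
    |F_m(\theta,t)-F(\theta,t)|\le\Lambda\big(\|Q_m\theta\|+t\|Q_mu\|\big).
\]

\subsubsection{Application 2: Burgers--Hopf Equation}
In the version studied in \cite{MY}, $H=L^2(-\frac12,\frac12)$, $\cZ=0$, and, after integration by parts, $v(\theta)=\theta''$ on the periodic Sobolev space $W^{2,2}_{\mathrm{per}}$.
The flow is the periodic heat flow.
The Fourier basis used in \cite{MY} satisfies $\phi_k''=-\lambda_k\phi_k$ with $\lambda_k\ge\pi^2k^2$.
Hence $v$ commutes with $P_m$, Eq.~\eqref{eq:closed} holds, and part (a) gives convergence with
\[
    |F_m(\theta,t)-F(\theta,t)|\le\Lambda e^{-\pi^2m^2t}\|Q_m\theta\|.
\]
Other bases are treated in App.~\ref{app:bhe}.
Neither application needs the boundedness of $F_0$ assumed in \cite[App.~E]{MY}.
The linear and quadratic initial conditions used there are therefore covered without restricting the range of the coefficients.

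\section{Limitations}
\label{sec:limitations}
For $\theta$-dependent $v$, the inner-product form alone does not imply convergence (Examples~\ref{ex:basis} and \ref{ex:stability}).
Some further hypothesis, such as those in Thm.~\ref{thm:sol-informal}, is therefore needed in any proof.
As in \cite{MY}, the analysis concerns linear equations and exact solutions of the approximated PDE.
It does not bound the training error of a neural network.

\appendix
\section*{Appendix}

\section{Theoretical Background}
\label{app:background}
The coefficient is a map $v:D\to H$, where $\bigcup_mH_m\subset D\subset H$.
The operator $\cZ:C(H)\to C(H)$ is linear, and $\cZ G_j\to0$ uniformly on compact sets whenever $G_j\to0$ uniformly on compact sets.
Multiplication by a function $c\in C(H)$ is an example.

\begin{definition}[Solution]
A solution of Eq.~\eqref{eq:fde} is a function $F$ on $H\times[0,T]$ such that $F$ and $\nabla F$ are continuous, $F$ is $C^1$ on each $H_m\times[0,T]$, and, for $\theta\in D$, $\partial_tF$ exists and the equation holds.
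A solution of Eq.~\eqref{eq:pde} is a $C^1$ solution.
\end{definition}

\begin{definition}[Flow]
A flow of $v$ is a continuous map $(\theta,s)\mapsto X_s\theta$ from $H\times[0,T]$ to $H$ with $X_0\theta=\theta$ such that, for $\theta\in D$, the curve $X_s\theta$ stays in $D$ and satisfies $\frac{d}{ds}X_s\theta=v(X_s\theta)$.
A fixed $v\in H$ has the flow $X_s\theta=\theta+sv$.
\end{definition}

\begin{definition}[Stability]
Let $K,C\subset H$ be compact.
The approximation is stable on $(K,C)$ if there is a constant $M$ such that, for all $m$ and all $w\in C^1(H_m\times[0,T])$ with $w(\cdot,0)=0$,
\begin{equation}\label{eq:stable}
    \sup_{P_mK\times[0,T]}|w|\le M\sup_{P_mC\times[0,T]}|\partial_tw-\cL_mw|.
\end{equation}
\end{definition}

\paragraph{Comparison with the original hypotheses.}
Stability in \cite[App.~C.4.4]{MY} is the semigroup bound $\|e^{t\cL_m}\|\le M_0e^{\omega t}$.
Take this bound in the norm in which consistency and convergence are measured, the supremum over $\theta\in K$.
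Then the formula $w(t)=\int_0^te^{(t-s)\cL_m}(\partial_sw-\cL_mw)\,ds$ gives Eq.~\eqref{eq:stable} with $C=K$ and $M=TM_0e^{|\omega|T}$.
A bound in $L^\infty(\R^m)$, which is what \cite[App.~E]{MY} verifies, does not suffice by itself (Example~\ref{ex:stability}).
Part (a) settles the two equations of \cite{MY} without it.
Our boundedness assumption on $v$ in part (b) takes the place of the assumption in \cite{MY} that $v$ ranges over a compact set.

\section{Proofs I: Convergence Theorems}
\label{app:proofs}
We use two elementary facts.
First, since $\|P_mz'-z\|\le\|z'-z\|+\|Q_mz\|$,
\begin{equation}\label{eq:seq}
    z_j\to z\ \text{ and }\ m_j\to\infty\quad\Longrightarrow\quad P_{m_j}z_j\to z\ \text{ and }\ Q_{m_j}z_j\to0.
\end{equation}
Second, functions $\epsilon_m\ge0$ on a compact metric space tend to zero uniformly if $\epsilon_{m_j}(x_j)\to0$ whenever $m_j\to\infty$ and $x_j$ converges.
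Otherwise we could choose points with $\epsilon_{m_j}(x_j)\ge\delta>0$ and pass to a convergent subsequence.
We test all uniform limits in this way.
In particular, for any continuous $G:H\times[0,T]\to\R$, Eq.~\eqref{eq:seq} gives
\begin{equation}\label{eq:data}
    G(P_m\theta,t)\to G(\theta,t)\quad\text{uniformly on compact sets.}
\end{equation}

\subsection{Convergence of Derivatives}
\label{app:der}
\begin{theorem}[Thm.~\ref{thm:der-informal}]\label{thm:der}
Let $K\subset H$ be compact.
Suppose that $\nabla F$ exists and is continuous on a set containing $K$ and $P_mK$ for all large $m$.
Then $\sup_{\theta\in K}\|P_m\nabla F(P_m\theta)-\nabla F(\theta)\|\to0$.
\end{theorem}
\begin{proof}
Let $\theta_j\to\theta$ in $K$ and $m_j\to\infty$.
By Eq.~\eqref{eq:seq} and continuity, $\nabla F(P_{m_j}\theta_j)\to\nabla F(\theta)$.
By Eq.~\eqref{eq:seq} again, $P_{m_j}\nabla F(P_{m_j}\theta_j)\to\nabla F(\theta)$, which is also the limit of $\nabla F(\theta_j)$.
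\end{proof}

\subsection{Convergence of Solutions}
\label{app:sol}
\begin{theorem}[Thm.~\ref{thm:sol-informal}]\label{thm:sol}
Let $F$ and $f_m$ solve Eqs.~\eqref{eq:fde} and \eqref{eq:pde}, and let $K\subset H$ be compact.
Assume one of the following.
\begin{enumerate}
    \item[(a)] $\cZ$ is multiplication by $c\in C(H)$, $v$ has a flow, and Eq.~\eqref{eq:closed} holds for all $m$ and $\theta\in D$.
    \item[(b)] For some compact $C$, the approximation is stable on $(K,C)$ and $v$ is bounded on $\bigcup_mP_mC$.
\end{enumerate}
Then $\sup_{K\times[0,T]}|F_m-F|\to0$.
\end{theorem}

\begin{proof}[Proof of (a)]
Fix $\theta\in D$ and $t\in[0,T]$.
Since $\nabla F$ is jointly continuous and $\partial_tF$ exists on $D$, the chain rule gives, for $0\le s\le t$,
\[
    \frac{d}{ds}\Big[F(X_s\theta,t-s)\,e^{\int_0^sc(X_r\theta)dr}\Big]
    =\big[(v,\nabla F)-\partial_tF+cF\big](X_s\theta,t-s)\,e^{\int_0^sc(X_r\theta)dr}=0.
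\]
Comparing $s=0$ with $s=t$, we obtain
\begin{equation}\label{eq:rep}
    F(\theta,t)=F_0(X_t\theta)\,e^{\int_0^tc(X_r\theta)dr}.
\end{equation}
By continuity this extends from the dense set $D$ to $H$.

Now $\nabla F_m(\theta,t)=\nabla f_m(P_m\theta,t)$ lies in $H_m$.
For $\theta\in D$, Eqs.~\eqref{eq:pde} and \eqref{eq:closed} therefore give
\[
    \partial_tF_m=(v(P_m\theta),\nabla F_m)+c(P_m\theta)F_m=(v(\theta),\nabla F_m)+c(P_m\theta)F_m.
\]
Thus $F_m$ solves Eq.~\eqref{eq:fde} with the same $v$ and with $F_0\circ P_m$ and $c\circ P_m$ in place of $F_0$ and $c$.
Applied to $F_m$, Eq.~\eqref{eq:rep} reads
\[
    F_m(\theta,t)=F_0(P_mX_t\theta)\,e^{\int_0^tc(P_mX_r\theta)dr}.
\]
The set $\{X_r\theta:\theta\in K,\ 0\le r\le T\}$ is compact.
On it, $F_0$ and $c$ are bounded, and $F_0\circ P_m\to F_0$ and $c\circ P_m\to c$ uniformly by Eq.~\eqref{eq:data}.
The claim follows.
\end{proof}

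\begin{proof}[Proof of (b)]
The function $w_m:=F|_{H_m\times[0,T]}-f_m$ vanishes at $t=0$.
By Eq.~\eqref{eq:chain}, at a point $a\in H_m$,
\[
    r_m:=\partial_tw_m-\cL_mw_m=\cL(F-F\circ P_m)=(v(a),Q_m\nabla F(a,t))+\cZ(F-F\circ P_m)(a,t).
\]
Let $(\theta_j,t_j)\to(\theta,t)$ in $C\times[0,T]$ and $m_j\to\infty$.
Then $a_j:=P_{m_j}\theta_j\to\theta$, so $\nabla F(a_j,t_j)$ converges.
As $v(a_j)$ is bounded, the first term of $r_{m_j}(a_j,t_j)$ tends to zero by Eq.~\eqref{eq:seq}.
The second term tends to zero by Eq.~\eqref{eq:data} and the continuity of $\cZ$, because $\{a_j\}_j\cup\{\theta\}$ is compact.
Hence $\sup_{P_mC\times[0,T]}|r_m|\to0$.
By Eq.~\eqref{eq:stable}, $F(P_m\theta,t)-F_m(\theta,t)\to0$ uniformly on $K\times[0,T]$, and Eq.~\eqref{eq:data} completes the proof.
\end{proof}

\paragraph{Higher-order derivatives.}
The proof of (b) also gives the higher-order extension mentioned in \cite{MY}.
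Suppose that $\cL$ contains a further term $F^{(n)}[v_1,\dots,v_n]$, where the $v_i:H\to H$ are continuous.
Take the solutions, and the functions $w$ in Eq.~\eqref{eq:stable}, to have jointly continuous Fr\'echet derivatives in $\theta$ up to order $n$.
Then $r_m$ gains the term $F^{(n)}[v_1,\dots,v_n]-F^{(n)}[P_mv_1,\dots,P_mv_n]$, which tends to zero along $(a_j,t_j)$ by Eq.~\eqref{eq:seq}.

\section{Proofs II: Other Bases and Counterexamples}
\label{app:scope}
This appendix examines the scope of the theorems. It is not used in App.~\ref{app:proofs}.

\subsection{Burgers--Hopf Equation in an Arbitrary Basis}
\label{app:bhe}
The experiments of \cite{MY} use the Fourier basis for this equation, but the discussion in \cite[App.~E.2.2]{MY} allows any orthonormal basis.
The exact condition on the basis is as follows.
Let $V:=W^{1,2}_{\mathrm{per}}$, with inner product $(a,b)_V:=(a,b)+(a',b')$.

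\begin{proposition}\label{prop:bhe}
Let $T>0$, and let $\{\phi_k\}\subset W^{2,2}_{\mathrm{per}}$ be an orthonormal basis of $H=L^2(-\frac12,\frac12)$.
For the Burgers--Hopf equation, $F_m\to F$ uniformly on compact sets for every $F_0\in C^1(H)$ if and only if $\bigcup_mH_m$ is dense in $V$.
\end{proposition}
\begin{proof}
The operator $A_ma:=P_m(a'')$ on $H_m$ satisfies $(A_ma,b)=-(a',b')$, so it is symmetric and nonpositive.
Put $S_m(t):=e^{tA_m}P_m$, and let $X_t$ be the heat flow.
Both are linear contractions.
Eq.~\eqref{eq:rep}, applied in $H$ and in $H_m$, gives $F=F_0(X_t\theta)$ and $F_m=F_0(S_m(t)\theta)$.

Assume density.
Let $\psi$ be a Fourier mode, $\psi''=-\lambda\psi$, and let $\psi_m$ be its $V$-orthogonal projection onto $H_m$.
For $b\in H_m$,
\[
    (\psi_m-A_m\psi_m,b)=(\psi_m,b)_V=(\psi,b)_V=(1+\lambda)(\psi,b).
\]
Thus $(A_m+\lambda)\psi_m=(1+\lambda)P_m(\psi_m-\psi)$.
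Integrating the $s$-derivative of $e^{-\lambda(t-s)}e^{sA_m}\psi_m$ over $[0,t]$ gives $\|e^{tA_m}\psi_m-e^{-\lambda t}\psi_m\|\le T(1+\lambda)\|\psi_m-\psi\|$.
Consequently,
\[
    \|S_m(t)\psi-X_t\psi\|\le\big(2+T(1+\lambda)\big)\|\psi_m-\psi\|\to0.
\]
For each $\epsilon>0$, a compact set $K$ lies within $\epsilon$ of a finite set of trigonometric polynomials.
By contractivity, $S_m(t)\theta\to X_t\theta$ uniformly on $K\times[0,T]$.
The continuity of $F_0$ and the sequential test of App.~\ref{app:proofs} give the convergence of $F_m$.

Conversely, assume convergence and take $F_0=(\eta,\cdot)$ for all $\eta\in H$.
Then $y_m:=S_m(T)\psi$ tends to $e^{-\lambda T}\psi$ weakly in $H$.
Diagonalizing $A_m$ shows that $\|y_m'\|^2\le\|\psi\|^2\sup_{\mu\ge0}\mu e^{-2\mu T}$.
So $(y_m)$ is bounded in the closure $V_0$ of $\bigcup_mH_m$ in $V$, and a subsequence converges weakly in $V_0$.
Its limit must be $e^{-\lambda T}\psi$.
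Hence $V_0$ contains every Fourier mode, and $V_0=V$.
\end{proof}

\subsection{Counterexamples}
\begin{example}[A smooth basis without convergence]\label{ex:basis}
Orthonormalize the functions $\sin2\pi kx$ and $1-\cos2\pi kx$, $k\ge1$.
If $g$ is orthogonal to all of them, then $\int g\cos 2\pi kx\,dx=\int g\,dx$ for every $k$, and the Riemann--Lebesgue lemma forces all Fourier coefficients of $g$ to vanish.
We thus obtain an orthonormal basis.
Every $a\in H_m$ vanishes at $x=0$, so $\|a\|\le\|a'\|$ and $\|S_m(t)\|\le e^{-t}$.
For the bounded initial condition $F_0(\theta)=\tanh\int\theta\,dx$ and the input $\theta\equiv1$,
\[
    F(\theta,t)=\tanh1,\qquad F_m(\theta,t)\le\tanh e^{-t}\quad\text{for all }m.
\]
The solutions of the approximated Burgers--Hopf equation therefore need not converge to $F$ in an arbitrary basis.
\end{example}

\begin{example}[Stability in $L^\infty(\R^m)$ is not enough]\label{ex:stability}
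Let $\cZ=0$ and $J=\left(\begin{smallmatrix}1&-2\\1&-1\end{smallmatrix}\right)$, so that $J^2=-I$.
Let $v$ be the linear operator, on its maximal domain, that acts as $nJ$ on $\mathrm{span}\{\phi_{2n},\phi_{2n+1}\}$.
Its flow acts on this plane as $\cos(nt)I+\sin(nt)J$ and is uniformly bounded.
Each $e^{t\cL_m}$ is composition with the flow of $P_mv$ on $H_m$, so it has norm one in $L^\infty(\R^m)$.
At $\theta=\sum_{n\ge1}n^{-2}\phi_{2n}$ we have $v(P_m\theta)\to v(\theta)$.
Hence the residual $r_m(P_m\theta,t)$ tends to zero, and the approximation is consistent on $K=\{\theta\}$.

However, for $m=2n+1$ the last coordinate of the truncated flow solves $\dot a=na$, and so equals $n^{-2}e^{nt}$.
With $F_0(\theta)=e^{-\|\theta\|^2}$, we get $F_{2n+1}(\theta,t)\to0$ for every $t>0$, whereas $F(\theta,t)>0$.
\end{example}

\paragraph{Pointwise versus uniform convergence.}
Thm.~3.1 of \cite{MY} asserts pointwise convergence, and \cite[App.~C.4.3]{MY} offers $F=\sum_{k\ge1}e^{-(k-\tan a_0)^2}a_k$, with $a_k=(\theta,\phi_k)$, as a case where convergence is not uniform.
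This does not contradict Thm.~\ref{thm:der}.
The points $\theta_n=(\arctan n)\phi_0$ converge in the compact set considered there, while $(\nabla F(\theta_n),\phi_n)=1$.
Thus $\nabla F(\theta_n)$ does not converge, and $F$ is not continuously differentiable on that set.

\end{document}
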